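# Spurious tail risk at the boundary: An iterated-logarithm law for extreme value regression with unit-root predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an extreme value regression finds when no predictor is relevant and the true generalized Pareto shape lies at an end of the interval $(0,1/2)$ imposed by a logistic link. With $p_0$ stationary Gaussian predictors and $p_1$ unit-root predictors, we show that the likelihood ratio statistic equals $(p_0+2p_1)\log\log T+O_p(\log\log\log T)$. A unit-root predictor thus produces twice the spurious fit of a Gaussian one, however it is rescaled. A penalty of $c\log\log T$ per predictor with $1<c<2$ selects exactly the unit-root predictors, although none of them matters. The Hannan–Quinn criterion has the critical value $c=2$, and we prove that it is inconsistent once a single candidate has a unit root. BIC remains consistent. The proofs relate the likelihood to the convex hull of the predictor path.

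## 1 Introduction

Regressions for the shape of a loss distribution are used to decide which market variables signal heavy tails. Hambuckers, Sun and Trapin (2023), henceforth HST, link the shape $k_t$ of a generalized Pareto distribution (GPD) to stationary and unit-root predictors through a logistic function with range $(0,1/2)$. They screen the shape predictors in a first step with constant scale, tuned by AIC, the Hannan–Quinn criterion (HQ) or BIC. Their theory keeps the true coefficients in a compact set, yet they observe that fits can be drawn to $k_t=1/2$.

Both ends of the range are meaningful. At $k=0$ the excesses are exponential and there is no heavy tail to explain. At $k=1/2$ the variance becomes infinite. We ask how much predictability the regression manufactures at these values, and whether the answer depends on the persistence of the predictors.

At the boundary the intercept is infinite and the slopes are unidentified. Hartigan (1985) discovered that such a loss of identification makes the likelihood ratio of a normal mixture diverge. Its rate $\log\log T$ and limit law are due to Bickel and Chernoff (1993) and Liu and Shao (2004). Fukumizu (2003) proves divergence for neural networks, and Chardon et al. (2026) study logistic likelihood ratios under worst-case designs. Unit-root predictors raise two difficulties that these results do not address: (i) the covariance of the scores stays random, and depends on the path near its extreme points at every time scale; (ii) with several predictors, the number of effectively distinct slopes depends on the geometry of a multivariate random path.

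We obtain the exact leading constant for any number of unit-root and Gaussian predictors. The main tools are a bound for arbitrary designs in terms of the facets of a random convex hull, and an estimate of the number of these facets for random walks. We then identify the predictors that an information criterion selects, and show that HQ fails.

Section 2 presents the model, Section 3 studies the likelihood ratio, Section 4 treats variable selection and Section 5 concludes. All proofs are in the Appendix.

## 2 Extreme value regression at the boundary

Let $\{l_t\}_{t=1}^T$ be losses and $u$ a threshold. Write $\mathcal T=\{t\le T:l_t>u\}$, $n=|\mathcal T|$ and $y_t=l_t-u$. The GPD has distribution function $1-(1+ky/\sigma)^{-1/k}$, read as $1-e^{-y/\sigma}$ when $k=0$.

**Assumption M.1.** *The losses are i.i.d. with $P\{l_t>u\}=\tau>0$. Given $l_t>u$, the excess $y_t$ is GPD with scale $\sigma^o$ and shape $k^o\in\{0,1/2\}$.*

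**Assumption M.2.** *The predictors used at date $t$ are $z_t=(G_t',S_t')'$, of fixed dimension $p=p_0+p_1\ge1$. The $G_t\in\mathbb R^{p_0}$ are i.i.d. nondegenerate normal vectors, and $S_t=\epsilon_1+\dots+\epsilon_t\in\mathbb R^{p_1}$. The $\epsilon_t$ are i.i.d. with a density that is symmetric about zero and bounded by $Ce^{-c|x|}$ for some $c,C>0$. The sequences $\{l_t\}$, $\{G_t\}$ and $\{\epsilon_t\}$ are independent.*

Put $\tilde z_t=(1,z_t')'$ and $\Lambda(x)=1/(1+e^{-x})$. We fit the model of the first step of HST,
$$
k_t=\tfrac12\Lambda(\eta_t),\qquad \eta_t=\beta'\tilde z_t,\qquad \sigma_t=\sigma,
$$
with $\beta\in\mathbb R^{p+1}$ and $\sigma>0$ unrestricted.

**Remark.** The set of fitted models is invariant under invertible affine transformations of $z_t$. In particular, dividing $S_t$ by $\sqrt T$, as in the local unit-root formulation of HST, changes nothing below.

## 3 Maximum likelihood estimation

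### 3.1 The likelihood ratio

Let $\mathcal L(\beta,\sigma)$ be the log-likelihood of the excesses. For a set $\mathcal A$ of predictors, let $\widehat{\mathcal L}(\mathcal A)$ be its supremum when the slopes outside $\mathcal A$ are zero, and define
$$
\mathrm{LR}(\mathcal A)=2\{\widehat{\mathcal L}(\mathcal A)-\widehat{\mathcal L}(\emptyset)\}.
$$
We write $\mathrm{LR}$ when all predictors are included. With $w=\Lambda^2$, we measure the complexity of a design by
$$
V(s)=\sum_{J\subset\mathcal T,\ |J|=p+1}|\det(\tilde z_t)_{t\in J}|\int_{\mathbb R^{p+1}}\prod_{t\in J}w'(\eta_t)\,\exp\Big\{-s\sum_{t\in\mathcal T}w(\eta_t)\Big\}\,d\beta. \tag{1}
$$
To interpret this, attach to each date in $\mathcal T$ an independent Poisson process of heights $g$ with intensity $s\,dw(g)$. By the Mecke formula, $s^{p+1}V(s)$ is the expected number of lower facets of the convex hull of the points $(z_t,g)$.

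**Theorem 1 (Arbitrary predictors).** *Let $\mathcal T$ and the predictors be fixed, with any $p+1$ of the $\tilde z_t$ linearly independent, and let the excesses be i.i.d. as in Assumption M.1. Suppose that $V(s)\le As^{-C_0}$ for $0<s\le1$. Then, for a constant $C$ depending only on $p$ and $C_0$,*
$$
P\{\mathrm{LR}\le2\log A+C\log\log A\}\to1\qquad\text{as }\min(n,A)\to\infty.
$$
*If $p=1$, the condition on $V$ always holds with $A=2(1+\log n)$ and $C_0=2$.*

*Proof.* See Appendix A.2.

### 3.2 Asymptotic properties with unit-root predictors

**Theorem 2 (Likelihood ratio asymptotics).** *Under Assumptions M.1 and M.2, there is a constant $C$ such that*
$$
\lim_{T\to\infty}P\big\{|\mathrm{LR}-(p_0+2p_1)\log\log T|\le C\log\log\log T\big\}=1.
$$

*Proof.* See Appendices A.3 and A.4.

Every test with a fixed critical value therefore has size tending to one. By Theorem 1, a random walk is also a worst possible single predictor, to leading order.

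Informally, a slope $\lambda$ on the walk perturbs the shape on the dates where $\lambda'S_t$ is near its maximum. The length $|\lambda|$ ranges over about $\log T$ distinct scales, and directions slightly more than $1/\log T$ apart pick out disjoint dates. The regression thus runs about $(\log T)^{p_1}$ independent tests. This agrees with the mean number of facets of the hull of a walk, which is asymptotic to $2(\log T)^{p_1-1}$ (Barndorff-Nielsen and Baxter, 1963; Vysotsky and Zaporozhets, 2018). Each Gaussian predictor contributes a further factor $(\log T)^{1/2}$.

**Remark.** When $p_1=0$ the scores have the limiting covariance of Hartigan's problem, so the constant $p_0$ is to be expected. Our contribution is the case $p_1\ge1$. By mutual contiguity, Theorems 2–4 also hold when the true shape lies inside $(0,1/2)$ within $O(T^{-1/2})$ of an endpoint.

## 4 Variable selection

Let $\widehat{\mathcal A}$ maximize $\mathrm{LR}(\mathcal A)-c_T|\mathcal A|$. AIC, HQ and BIC use $c_T=2$, $2\log\log T$ and $\log T$. In regular models any diverging penalty excludes irrelevant predictors with probability tending to one. The criterion of Hannan and Quinn (1979) remains weakly consistent in autoregressions with unit roots (Paulsen, 1984).

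Ploberger and Phillips (2003) show that a stochastic trend counts twice in bounds of order $\log T$ on model fit. Their factor comes from the growth of its information. The factor two below has a different source, since it survives any rescaling.

**Theorem 3 (Selection thresholds).** *Under Assumptions M.1 and M.2, let $c_T/\log\log T\to c\in[0,\infty]$. With probability tending to one:*

*(a) if $c<1$, $\widehat{\mathcal A}$ contains every predictor;*

*(b) if $1<c<2$, $\widehat{\mathcal A}$ is exactly the set of unit-root predictors;*

*(c) if $c=2$, $\widehat{\mathcal A}$ contains no stationary predictor;*

*(d) if $c>2$, $\widehat{\mathcal A}$ is empty.*

*Proof.* See Appendix A.5.

Deciding the consistency of HQ requires more precision than Theorem 2 provides.

**Theorem 4 (Inconsistency of HQ).** *Under Assumptions M.1 and M.2, for each unit-root predictor $i$ and each $x\in\mathbb R$,*
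$$
\liminf_{T\to\infty}P\{\mathrm{LR}(\{i\})>2\log\log T+x\}>0.
$$
*Hence HQ satisfies $P\{\widehat{\mathcal A}=\emptyset\}\to1$ if and only if $p_1=0$.*

*Proof.* See Appendix A.5.

**Remark.** Theorem 3(d) extends to any list of candidate fits that includes the best fit without predictors, because a fit supported on $\mathcal A$ improves $2\mathcal L$ by at most $\mathrm{LR}(\mathcal A)$. The first step of HST searches such a list, and their second step cannot add shape predictors. With BIC, their procedure therefore selects no shape predictor with probability tending to one, whatever the adaptive weights. Our overselection results concern best-subset selection only.

## 5 Conclusion

At the boundary of the shape range, an irrelevant unit-root predictor adds $2\log\log T$ to the likelihood ratio, twice as much as an irrelevant Gaussian one. This is exactly enough to defeat HQ, and it gives a theoretical reason for the preference for BIC that HST reach by simulation.

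The results are asymptotic, and we do not identify the coefficient of $\log\log\log T$. Since $\log\log 10^5\approx2.4$, the leading term should not be used as a finite-sample critical value. We have also assumed a constant scale and exogenous predictors, and the constant for stationary predictors relies on their normality.

## References

Barndorff-Nielsen, O. and Baxter, G. (1963). Combinatorial lemmas in higher dimensions. *Trans. Amer. Math. Soc.*, 108:313–325.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 49:311–323.

Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96.

Bobkov, S. and Chistyakov, G. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199:100–106.

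Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25:573–578.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421.

Denisov, I. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.*, 28:821–824.

Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6:899–929.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.*, 28:20–68.

Evans, S. (1985). On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.*, 98:343–353.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.*, 31:833–851.

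Hambuckers, J., Sun, L., and Trapin, L. (2023). Measuring tail risk at high-frequency: An $L_1$-regularized extreme value regression approach with unit-root predictors. arXiv:2301.01362.

Hannan, E. and Quinn, B. (1979). The determination of the order of an autoregression. *J. R. Stat. Soc. B*, 41:190–195.

Hartigan, J. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, II, 807–810.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.*, 21:500–510.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference*, 123:61–81.

Mustafa, N. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.*, 55:739–743.

Paulsen, J. (1984). Order determination of multivariate autoregressive time series with unit roots. *J. Time Ser. Anal.*, 5:115–127.

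Ploberger, W. and Phillips, P. (2003). Empirical limits for time series econometric models. *Econometrica*, 71:627–673.

Vysotsky, V. and Zaporozhets, D. (2018). Convex hulls of multidimensional random walks. *Trans. Amer. Math. Soc.*, 370:7985–8012.

# Appendices

## A Proofs

Throughout, $\ell=\log T$, $\chi=p_0/2+p_1$, and $\Psi$ is the standard normal survival function. Positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one. By affine invariance we take $G_t\sim N(0,I)$ and $\operatorname{Cov}\epsilon_t=I$.

### A.1 Properties of the log-likelihood

The GPD log-density is $-\log\sigma-(1+k)Y$, where $Y=k^{-1}\log(1+ky/\sigma)$. At the true parameters, $Y=Y^o$ is standard exponential.

For $0\le k\le1/2$ we have $Y\ge2\log\{1+y/(2\sigma)\}$, so the log-density is at most $\min\{-\log\sigma,\ \log\sigma-2\log(y/2)\}$. Put $\gamma=\log(\sigma/\sigma^o)$. By the law of large numbers there is a constant $\gamma_0$ such that, w.h.p., all fits with $|\gamma|>\gamma_0$ have lower likelihood than the truth. The truth is a limit of fits without predictors, so we may assume $|\gamma|\le\gamma_0$.

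After changing the sign of $\beta$ when $k^o=1/2$, we have $|k_t-k^o|=f_t/2$ with $f_t=\Lambda(\eta_t)$. For $v=(f,\gamma)\in[0,1]\times[-\gamma_0,\gamma_0]$, let $r=r(v;y)$ be the log-density ratio to the truth. Then $Ee^r=1$, and:

- **(F1)** $c|v|^2\le E(e^{r/2}-1)^2\le C|v|^2$.
- **(F2)** Near $v=0$, the derivatives of $r$ up to order three are bounded by a polynomial in $Y^o$.
- **(F3)** For $R\ge1$, $|\nabla r|\le C(R+Y^o)^2$ on $\{r\ge-R\}$.

Property (F1) holds because the family is identifiable on a compact set and has continuous, positive definite Fisher information. Property (F2) follows by differentiating $Y=\int_0^{y/\sigma}(1+kx)^{-1}dx$. For (F3), the scores in $k$ and $\gamma$ are
$$
\frac{kY-1+e^{-kY}}{k^2}-\frac{1-e^{-kY}}k\qquad\text{and}\qquad(1+k)\frac{1-e^{-kY}}k-1.
$$
Both are bounded by $C(1+Y)^2$, and $r\ge-R$ implies $Y\le R+\gamma_0+\frac32Y^o$.

A fit is a vector $\mathbf v=(f_t,\gamma)_{t\in\mathcal T}$, with Euclidean norm $\|\mathbf v\|$ and log-likelihood ratio $L(\mathbf v)=\sum_{t\in\mathcal T}r(v_t;y_t)$. Let $\zeta\in\mathbb R^2$ be the sum of the scores $\nabla r(0;y_t)$, standardized to identity covariance. The classical expansion for the model without predictors (Chernoff, 1954) gives, w.h.p.,
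$$
2\sup L-|\zeta|^2-o_p(1)\le\mathrm{LR}\le2\sup L. \tag{2}
$$

### A.2 Arbitrary predictors – Proofs

The first lemma combines the sampling argument of Dudley (1978) with the counting method of Clarkson and Shor (1989), as in shallow packing bounds (Mustafa, 2016).

**Lemma 1.** *Under the assumptions of Theorem 1, let $R\ge\log A\ge2$ and $0<\varepsilon\le1$. Any set of fits with $\|\mathbf v\|\le R$ contains an $\varepsilon$-net of size at most $A(R/\varepsilon)^C$.*

*Proof.* The scale contributes a factor $CR/\varepsilon$. It suffices to bound the size $N\ge2$ of an $\varepsilon$-separated family of vectors $f(\beta)=(f_t)_{t\in\mathcal T}$ of norm at most $R$.

Generate Poisson points $(t,g)$ with intensity $\rho\,dw(g)$ at each date, where $\rho=2\varepsilon^{-2}\log N$. Call $\{(t,g):g<\beta'\tilde z_t\}$ the trace of $\beta$. Its size is Poisson with mean $\rho\|f(\beta)\|^2$. Each member of the family thus has a trace of size at most $m=2\rho R^2$ with probability at least $1/2$. Since $|a^2-b^2|\ge(a-b)^2$ for $a,b\ge0$, two members share a trace with probability at most $e^{-\rho\varepsilon^2}=N^{-2}$. The expected number of distinct traces of size at most $m$ is therefore at least $N/2-1$.

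Distinct traces lie in distinct cells of the arrangement of hyperplanes $\{\beta'\tilde z_t=g\}$. If at most $p$ dates carry points, there are at most $(m+1)^p$ traces of size at most $m$. Otherwise each cell has a vertex, whose trace is contained in that of the cell. Almost surely each vertex touches $2^{p+1}$ cells.

The Mecke formula and the bound $P\{\mathrm{Poisson}(x)\le m\}\le e^{1-x/(2m)}$ show that the expected number of vertices with trace size at most $m$ is at most $e\rho^{p+1}V(1/(4R^2))$. Hence
$$
N\le A(R/\varepsilon)^C(\log N)^{p+1}.
$$
This implies $\log N\le CR/\varepsilon$, and substituting back proves the lemma. ∎

**Proof of Theorem 1.** For $j\ge0$ put $R=2^j\log A$. Consider the fits with $\|\mathbf v\|\le R$ if $j=0$, and those with $R/2<\|\mathbf v\|\le R$ if $j\ge1$. Let $\bar r=\max(r,-R)$ and let $\bar L\ge L$ be the corresponding sum. By (F1), $P\{r\le-1\}\le C|v|^2$. For large $A$ it follows that
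$$
Ee^{\bar r}\le1+Ce^{-R}|v|^2,\qquad Ee^{\bar r/2}\le1-c|v|^2. \tag{3}
$$

Moreover $|E[\nabla r\,1\{r>-R\}]|\le CR^2|v|$. Away from zero this follows from (F3). Near zero it follows from (F2), $E\nabla r(0)=0$ and the Cauchy–Schwarz inequality. Integrating along segments gives
$$
|E\bar L(\mathbf v)-E\bar L(\tilde{\mathbf v})|\le CR^3\|\mathbf v-\tilde{\mathbf v}\|.
$$
For the centred part, use (F3) and the Marcinkiewicz–Zygmund inequality $\|\sum X_t\|_{L^q}\le C\sqrt q\,(\sum\|X_t\|_{L^q}^2)^{1/2}$. We obtain, for $q\ge2$,
$$
\|\bar L(\mathbf v)-\bar L(\tilde{\mathbf v})\|_{L^q}\le C(R+q)^3\|\mathbf v-\tilde{\mathbf v}\|.
$$

Take nets of mesh $2^{-i}R^{-5}$, $i\ge0$. By Lemma 1 their log-cardinalities are at most $C(R+i)$. Chaining with $q=R+i$ shows that $\sup\bar L$ exceeds its maximum on the first net by a variable of mean at most
$$
C\sum_{i\ge0}(R+i)^32^{-i}R^{-5}\le CR^{-2}.
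$$

The first net has at most $AR^C$ points, and we apply Markov's inequality with (3). For $j=0$, its maximum exceeds $\log A+C\log R$ with probability at most $1/R$. For $j\ge1$, its maximum exceeds $-1$ with probability at most $AR^Ce^{-cR^2}\le1/R$. Summing over $j$ gives $\sup L\le\log A+C\log\log A$ with probability at least $1-C/\log A$. Now apply (2).

If $p=1$, order the dates by $z_t$. A vertex of the lower hull is the lowest point of its date, and it is a record low from the left or from the right. The expected number of such records is at most $2\sum_{i\le n}1/i$. Thus $s^2V(s)\le2(1+\log n)$. ∎

### A.3 Unit-root predictors – Upper bound

Write $\beta=(a,\mu',\lambda')'$ and $x_t=a+\lambda'S_t$, so that $\eta_t=x_t+\mu'G_t$.

**Lemma 2.** *For each $K$ there is $C$ such that (a) and (b) each hold with probability $1-O(T^{-K})$.*

*(a) $|S_t-S_j|\le C\ell\sqrt{|t-j|}$ for all $0\le t,j\le T$.*

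*(b) For any given $a$, $\lambda\ne0$ and $D>0$,*
$$
\#\{t\le T:x_t\ge-D\}\le C(1+D^2/|\lambda|^2)\,(\ell+\#\{t\le T:x_t\ge0\}).
$$

*(c) Moreover, for $m\ge1$, the measure $E[1+|S_m|/\sqrt m\,;\ \lambda'S_m\in dx]$ has density at most $C/(|\lambda|\sqrt m)$.*

*Proof.* Part (a) follows from Bernstein's inequality.

For (b), symmetry and the Paley–Zygmund inequality give $P\{\lambda'S_m\ge D\}\ge c$ for $m=\lceil CD^2/|\lambda|^2\rceil$. Start a trial of length $m$ at the first visit to $[-D,\infty)$, and start each later trial at the first such visit once the previous trial has ended. Each trial ends in $[0,\infty)$ with conditional probability at least $c$. By the binomial tail bound, with the stated probability the first $j$ trials include at least $cj/2-C\ell$ successes, for all $j\le T$. Each trial accounts for at most $m$ visits, which proves (b).

For (c), the case $m=1$ follows from the density bound in Assumption M.2. A sum of $m$ independent variables with densities bounded by $M$ has density at most $CM/\sqrt m$ (Bobkov and Chistyakov, 2014). For $m\ge2$, split $S_m$ into two halves and bound $|S_m|$ by the sum of their norms. For each norm, apply this density bound to the other half. ∎

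Let $\Omega$ be the event in Lemma 2(a), with $K=p+1$. For fixed $\mu$ define
$$
\phi(x)=E\,w(x+\mu'G_1),\qquad h=\log\phi',\qquad W=\sum_{t\le T}\phi(x_t),
$$
$$
\kappa=\min(1,\sqrt\ell/|\mu|),\qquad D=C_1\ell/\kappa,
$$
where $C_1$ is a large constant. Note that $\phi$ is a distribution function with $\phi(0)\ge1/8$. Since $(\log w')'=2-3\Lambda$, the density $w'$ is log-concave. Hence $h$ is concave and $|h'|\le2$.

Reweight the law of $G_1$ by $w'(x+\mu'G_1)/\phi'(x)$. The components orthogonal to $\mu$ remain standard normal. By Gaussian integration by parts, the component along $\mu$ has
$$
\text{mean}\ \ m(x)=|\mu|h'(x),\qquad\text{variance}\ \ 1+|\mu|^2h''(x)\le1. \tag{4}
$$
In particular $h''\ge-|\mu|^{-2}$.

The mode $x^\circ$ of $\phi'$ lies within $\sqrt3$ standard deviations of its mean, so $|x^\circ|\le C(1+|\mu|)$. The bounds $|h'(x)|\le\min(2,|x-x^\circ|/|\mu|^2)$ then give $|h'|\le C\kappa$ on $[-2D,2D]$. Integrating over $[x-1/\kappa,x]$ yields, for every nonincreasing $F\ge0$,
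$$
\phi'(x)F(x)\le C\kappa\int_{-\infty}^x\phi'F,\qquad|x|\le D. \tag{5}
$$
Write $\phi'_D(x)=\phi'(x)1\{|x|\le D\}$. The next lemma is the main estimate.

**Lemma 3.** *Uniformly in $\mu$ and $0<\varsigma\le1$,*
$$
U:=\sum_{\substack{J\subset\{1,\dots,T\}\\|J|=p_1+1}}\iint E\Big[1_\Omega\,|\det(1,S_t')_{t\in J}|\prod_{t\in J}\phi'_D(x_t)\,e^{-\varsigma W}\Big]da\,d\lambda\le C\varsigma^{-p_1-1}\ell^{p_1}\log\ell.
$$

*Proof.* If $p_1=0$, then $U\le T\int\phi'e^{-\varsigma T\phi}\le1/\varsigma$. Let $q=p_1\ge1$ and fix $\lambda\ne0$. Define the nonincreasing functions
$$
H_j(x)=E\Big[\Big(1+\frac{|S_j|}{\sqrt{j+1}}\Big)\exp\Big\{-\varsigma\sum_{t=1}^j\phi(x+\lambda'S_t)\Big\}\Big],\qquad j\ge0.
$$

*Step 1.* We claim that
$$
\int\phi'H_j^2\le\frac C{\varsigma(j+1)}. \tag{6}
$$
Extend the walk to $\mathbb Z$. Take i.i.d. variables $X_t\in(-\infty,\infty]$, independent of it, with $P\{X_t>x\}=e^{-\varsigma\phi(x)}$. Let $E_t$ be the event that $X_t-\lambda'S_t$ is finite and smaller than $X_i-\lambda'S_i$ whenever $0<|i-t|\le j$. Put
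$$
\Pi_t=\prod_\pm\big(1+|S_{t\pm j}-S_t|/\sqrt{j+1}\big).
$$
On $\mathbb R$, $X_0$ has density at least $\varsigma\phi'/e$. Conditioning on $X_0$ and using the symmetry of the walk gives $E[1_{E_0}\Pi_0]\ge(\varsigma/e)\int\phi'H_j^2$. At most one of $E_0,\dots,E_j$ occurs. Stationarity and Doob's inequality therefore give
$$
(j+1)E[1_{E_0}\Pi_0]\le E\max_{0\le t\le j}\Pi_t\le C,
$$
which proves (6).

*Step 2.* Fix $J=\{t_0<\dots<t_q\}$. Put $n_0=t_0$, $n_i=t_i-t_{i-1}$ for $1\le i\le q$, and $n_{q+1}=T+1-t_q$. Let
$$
\bar n_i=\lfloor n_i/3\rfloor,\qquad n_*=\min_{1\le i\le q}n_i,\qquad \xi=\kappa|\lambda|\sqrt{n_*}.
$$
The determinant equals that of the increments $\Delta_i=S_{t_i}-S_{t_{i-1}}$, and $|\lambda'\Delta_i|\le2D$ wherever the integrand is nonzero. Hadamard's inequality and expansion along the direction of $\lambda$ give
$$
|\det|\le C\min(1,\ell/\xi)\prod_{i=1}^q(\sqrt{n_i}+|\Delta_i|).
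$$

In $W$, retain only the $\bar n_i$ dates just before $t_i$ and the $\bar n_{i+1}$ dates just after it, for each $i$. Split the $i$th interior gap into its first $\bar n_i$ steps, its last $\bar n_i$ steps and the rest. Bound $1+|\Delta_i|/\sqrt{n_i}$ by the product of the corresponding factors for the three pieces, and apply Lemma 2(c) to the middle piece. The transition density from $x_{t_{i-1}}=x$ to $x_{t_i}=\tilde x$, weighted by $\sqrt{n_i}+|\Delta_i|$ and by the retained exponential factors, is then at most
$$
C|\lambda|^{-1}H_{\bar n_i}(x)H_{\bar n_i}(\tilde x).
$$
The two outer gaps contribute at most $H_{\bar n_0}(x_{t_0})$ and $H_{\bar n_{q+1}}(x_{t_q})$.

Change variables from $a$ to $x_{t_0}$. Each $x_{t_i}$ is now integrated against $\phi'_DH_{\bar n_i}H_{\bar n_{i+1}}$. By (6) and the Cauchy–Schwarz inequality,
$$
\int\phi'H_{\bar n_i}H_{\bar n_{i+1}}\le\frac C{\varsigma\sqrt{n_in_{i+1}}}.
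$$
On $\Omega$, the two levels at the ends of the shortest interior gap differ by at most $C\ell|\lambda|\sqrt{n_*}$. By (5), keeping this restriction gains a factor $C\min(1,\ell\xi)$. The contribution of $J$ and $\lambda$ is thus at most
$$
C\varsigma^{-q-1}|\lambda|^{-q}\min(1,\ell/\xi,\ell\xi)\,(n_0n_{q+1})^{-1/2}\prod_{i=1}^qn_i^{-1}.
$$

*Step 3.* In polar coordinates, the integral over $\lambda$ gives
$$
C\int_0^\infty\min(1,\ell/\xi,\ell\xi)\,\frac{d\xi}\xi\le C\log\ell.
$$
For fixed interior gaps, the sum of $(n_0n_{q+1})^{-1/2}$ is bounded. The sum over each interior gap is $O(\ell)$. ∎

**Proposition 1.** *Under Assumptions M.1 and M.2, $EV(s)\le Cs^{-C}\ell^\chi(\log\ell)^3$ for $0<s\le1$.*

*Proof.* *Step 1: truncation.* Extend the sum in (1) to all $J\subset\{1,\dots,T\}$ of size $p+1$. For each $J$, the measure $|\det|\prod_{t\in J}w'(\eta_t)\,d\beta\,dP$ is a probability measure. Under it the design keeps its law, and $(\eta_t)_{t\in J}$ is an independent sample from $w$. Events of probability $O(T^{-p-1})$ can therefore be discarded at total cost $O(1)$.

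We restrict to $\Omega$, and to $|\eta_t|\le C\ell$ and $|G_t|\le C\sqrt\ell$ for $t\in J$. Then $|x_t|\le D$ for $t\in J$ if $C_1$ is large. Given the past, each unit projection of $z_t$ has a uniformly bounded density. Gram–Schmidt on successive differences of the $z_t$, $t\in J$, lets us also require $|\det|\ge T^{-C}$. By Cramer's rule, $|\beta|\le T^C$.

The integrand and its domain are now polynomially bounded. For each $\beta$ we may therefore also assume Lemma 2(b), taking $K$ there sufficiently large.

*Step 2: the Gaussian coordinates.* Condition on the walk and put $\varsigma=s\tau/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, integrating out $G_t$ and $1\{t\in\mathcal T\}$ for $t\notin J$ bounds the exponential in (1) by $Ce^{-2\varsigma W}$. If $p_0=0$, Lemma 3 finishes the proof.

Otherwise, rotate so that the first Gaussian coordinate lies along $\mu$. We modify its column without changing the determinant.

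- If $|\mu|>\ell$, replace it by $\eta_t/|\mu|$, and put $d_t=C\ell/|\mu|$.
- If $|\mu|\le\ell$, subtract $m(x^*)$, where $x^*=\min(x^\circ,\max_tx_t)$, and put $d_t=1+|m(x_t)-m(x^*)|$.

Expand the determinant along the $p_0$ Gaussian columns and integrate using (4). Then sum freely over the $p_0$ dates assigned to those columns. What remains is the integrand of Lemma 3, multiplied by at most
$$
Ce^{-\varsigma W}\Big(\sum_t\phi'_D(x_t)\Big)^{p_0-1}\sum_t\phi'_D(x_t)d_t. \tag{7}
$$
By (5), $\sum_t\phi'_D(x_t)\le C\kappa W$.

*Step 3: the last sum in (7).* Let $\theta(\mu)=\log\ell$ for $|\mu|\le\ell$ and $\theta(\mu)=\ell/|\mu|$ otherwise. We claim that
$$
\sum_t\phi'_D(x_t)d_t\le C\kappa\,\theta(\mu)(1+W)^2. \tag{8}
$$
Only the case $|\mu|\le\ell$ needs proof. There $\kappa\ge\ell^{-1/2}$ and $D\le C\ell^{3/2}$. The point $x^*$ lies between each $x_t$ and the mode. Since $-|\mu|^{-2}\le h''\le0$,
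$$
h(x^*)-h(x_t)\ge\tfrac12\{m(x_t)^2-m(x^*)^2\}\ge\tfrac12(d_t-1)^2.
$$
Hence $\phi'(x_t)d_t\le\ell^{-7}\phi'(x^*)$ whenever $d_t>\log\ell$ and $T$ is large.

Put $T_\lambda=\min(T,1+|\lambda|^{-2})$, with $T_\lambda=T$ if $p_1=0$. By Lemma 2(b) and $\phi(0)\ge1/8$, at most $C\ell^4T_\lambda(1+W)$ dates have $|x_t|\le D$. On $\Omega$, at least $cT_\lambda\ell^{-2}$ dates near the maximizer of $x_t$ have $x_t\ge x^*-1$. Since $|h'|\le2$, we have $\phi(x^*-1)\ge c\phi'(x^*)$, and so $T_\lambda\phi'(x^*)\le C\ell^2W$.

The dates with $d_t>\log\ell$ thus contribute at most $C\ell^{-1}(1+W)^2$ to (8). The others contribute at most $C\kappa W\log\ell$. This proves the claim.

It follows that (7) is at most $Cs^{-p_0-1}\kappa^{p_0}\theta(\mu)$. Finally, $\int\kappa^{p_0}\theta(\mu)\,d\mu\le C\ell^{p_0/2}(\log\ell)^2$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 2, upper bound.** Apply Markov's inequality to $\sum_{j\ge0}2^{-j(C+1)}V(2^{-j})$. As $V$ is decreasing, w.h.p. $V(s)\le\ell^\chi(\log\ell)^4s^{-C-1}$ for all $s\le1$. The design is almost surely in general position, so Theorem 1 applies conditionally on it. ∎

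### A.4 Unit-root predictors – Lower bound

We use two published results.

- The walk can be coupled with a standard Brownian motion $B$ so that $\sup_{t\le T}|S_{\lceil t\rceil}-B_t|=O(T^{1/4})$ almost surely (Einmahl, 1989).
- In fixed dimension, let a sum of independent centred vectors have identity covariance. Its normal approximation error on convex sets is at most a constant times the sum of their third absolute moments (Bentkus, 2005).

Let $\iota$ be the variance of $\partial_fr(0;y_t)$ and put $e_t=\iota^{-1/2}\partial_fr(0;y_t)$. For $b=(\mu',\lambda')'$ define
$$
\pi_b(t)=\frac{e^{b'z_t}}{\sum_{j\in\mathcal T}e^{b'z_j}}\quad(t\in\mathcal T),\qquad Z_b=\sum_{t\in\mathcal T}\sqrt{\pi_b(t)}\,e_t.
$$

**Lemma 4.** *Condition on $\mathcal T$ and the predictors. Let $\mathcal B$ contain at most $\ell^C$ vectors, each with $\max_t\pi_b(t)\le T^{-c}$, and let $1\le\omega\le\ell$. Then $2\sup L\ge\omega^2-o_p(1)$ on the event $\{\max_{\mathcal B}Z_b\ge\omega\}$.*

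*Proof.* Take $\gamma=0$ and slope $b/2$, and choose the intercept so that $e^{\eta_t}=\omega\sqrt{\pi_b(t)/\iota}$. Expand $r$ to second order in $e^{\eta_t}$. By (F2) and the information identity, $L=\omega Z_b-\omega^2/2$ up to an error of mean absolute value at most $C\omega^3\max_t\sqrt{\pi_b(t)}$. These bounds sum to $o(1)$ over $\mathcal B$. ∎

Let $\nu_\lambda(t)\propto e^{\lambda'S_t}$ be a probability vector on $\{1,\dots,T\}$, and put
$$
\mathcal D_\lambda=\{t\le T:\lambda'S_t\ge\max_{j\le T}\lambda'S_j-2\ell\}.
$$
For $T^{-2/5}\le|\lambda|\le1$, with probability $1-O(1/T)$,
$$
\nu_\lambda(\mathcal D_\lambda^c)\le1/T,\qquad\max_t\nu_\lambda(t)\le C\ell^2|\lambda|^2,\qquad|\mathcal D_\lambda|\le C\ell^3|\lambda|^{-2}. \tag{9}
$$
The first bound is immediate, and the second follows from Lemma 2(a). For the third, apply Lemma 2(b) with $D=2\ell+2$ to all integers $|a|\le T$, and choose $a$ so that $\max_tx_t\in[-2,-1)$.

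The next proof adapts the first-moment argument for Brownian cone points (Evans, 1985) to nearly flat cones.

**Lemma 5.** *Outside a single event of vanishing probability, the following holds. If $|\lambda|,|\tilde\lambda|\ge T^{-2/5}$ and the angle between them is $\delta\in[1/\ell,\pi/3]$, then $\mathcal D_\lambda$ meets $\mathcal D_{\tilde\lambda}$ only on an event of probability at most $C\ell^8T^{-\delta/(10\pi)}$.*

*Proof.* Work on $\Omega$ and on the event that the coupling error is at most $T^{2/5}$. Divide $[0,T]$ into $M=\lfloor T^{1/5}\rfloor$ equal intervals. Suppose the sets meet. Then at some grid time, the projections of $B$ on both directions are within $C\ell T^{2/5}$ of their maxima.

From this time, run $B$ forwards and backwards and project onto the plane of $\lambda$ and $\tilde\lambda$. The two independent planar motions stay in a wedge of opening $\pi-\delta$, whose apex is within $C\ell T^{2/5}$ of their starting point.

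Put $\alpha=\pi/(2\pi-\delta)\le3/5$. In polar coordinates about the apex and bisector, $\varrho^{2\alpha}\cos(2\alpha\varphi)$ is harmonic, and it is at least $c\delta\varrho^{2\alpha}$ on the wedge. By optional stopping, the probability of reaching radius $\varrho$ before leaving the wedge is at most $C\delta^{-1}(\ell T^{2/5}/\varrho)^{2\alpha}$.

Radius $\sqrt t/\ell$ is reached by time $t$, except with probability $Ce^{-c\ell^2}$. Staying in the wedge for $j$ grid intervals therefore has probability at most $C\ell^4(1+j)^{-\alpha}$. Summing over grid times gives
$$
C\ell^8\sum_{j=0}^M\{(1+j)(1+M-j)\}^{-\alpha}\le C\ell^8M^{1-2\alpha}.
$$
Since $2\alpha-1\ge\delta/(2\pi)$, the lemma follows. ∎

**Proof of Theorem 2, lower bound.** Fix a large $K$. Form $\mathcal B$ from all combinations of:

- directions of $\lambda$ separated by $K\log\ell/\ell$, in a spherical cap of angular diameter $\pi/3$;
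- lengths $|\lambda|=T^{-2/5}\ell^{Kj}\le T^{-1/3}$, with $j\ge0$;
- points $\mu$ of a cubic lattice of spacing $K\sqrt{\log\ell}$, with $|\mu|^2\le\ell/4$.

We can take $N=|\mathcal B|\asymp(\ell/\log\ell)^\chi$. Let $Q_\mu$ be the lattice cube centred at $\mu$, and set
$$
\mathcal E_b=\{t\in\mathcal T\cap(\mathcal D_\lambda\setminus\mathcal D_{\ell^K\lambda}):G_t\in Q_\mu\}.
$$
Conditions on an absent block of predictors are omitted, and $\nu_\lambda$ is uniform if $p_1=0$. The sets $\mathcal D_\lambda$ are nested along each ray. By Lemma 5 and a union bound, the $\mathcal E_b$ are therefore pairwise disjoint w.h.p. when $K$ is large.

Given the walk, a set of dates $\mathcal D$ and a Borel set $Q$, consider
$$
\sum_{t\in\mathcal D}\nu_\lambda(t)\,1\{t\in\mathcal T,\ G_t\in Q\}\,e^{\mu'G_t-|\mu|^2/2}. \tag{10}
$$
Its terms are independent and its mean is $\tau\nu_\lambda(\mathcal D)P\{G_1+\mu\in Q\}$. By (9), the expected squares of its terms sum to at most $T^{-1/2}e^{|\mu|^2}\le T^{-1/4}$. With probability $1-O(T^{-1/8})$, the sum is thus within $T^{-1/16}$ of its mean and no term exceeds $T^{-1/16}$.

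Also, $\nu_\lambda(\mathcal D_{\ell^K\lambda})\le C\ell^{5-2K}$ by (9), and $P\{G_1+\mu\notin Q_\mu\}\le C\ell^{-K^2/8}$. Apply (10) to the numerator and denominator of $\pi_b(\mathcal E_b)$. For large $K$, w.h.p. and for all $b\in\mathcal B$,
$$
\pi_b(\mathcal E_b)\ge1-\ell^{-p-3},\qquad\max_t\pi_b(t)\le CT^{-1/16}.
$$

Condition on such a design, and let $Z_b^*$ be the part of $Z_b$ summed over $\mathcal E_b$. Chebyshev's inequality gives $\max_b|Z_b-Z_b^*|\le1/\ell$ w.h.p. The $Z_b^*$ are independent. Put $\omega^2=2\log N-2\log\log N$. By normal approximation,
$$
P\{Z_b^*>\omega+1/\ell\}\ge c\Psi(\omega)\ge c\sqrt{\log N}/N.
$$
Hence $\max_bZ_b\ge\omega$ w.h.p. Since $\omega^2=2\chi\log\ell-O(\log\log\ell)$ and $\zeta=O_p(1)$, Lemma 4 and (2) complete the proof. ∎

### A.5 Variable selection – Proofs

**Proof of Theorem 3.** Assumption M.2 passes to subvectors. Suppose $\mathcal A$ has $a_0$ stationary and $a_1$ unit-root predictors. For finite $c$, Theorem 2 gives
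$$
\frac{\mathrm{LR}(\mathcal A)-c_T|\mathcal A|}{\log\log T}\xrightarrow{p}(1-c)a_0+(2-c)a_1.
$$
If $c=\infty$, the limit is $-\infty$ for nonempty $\mathcal A$. Maximizing over the finitely many sets $\mathcal A$ proves all four claims. ∎

**Proof of Theorem 4.** Consider the model with the single predictor $S_t$. Put $\omega^2=2\log\ell+x+2$, and let constants depend on $x$. Define
$$
\psi(\lambda)=\log\sum_{t\in\mathcal T}e^{\lambda S_t},\qquad d(\lambda,\tilde\lambda)=\frac{\psi(\lambda)+\psi(\tilde\lambda)}2-\psi\Big(\frac{\lambda+\tilde\lambda}2\Big).
$$
Given the design, $Z_\lambda$ and $Z_{\tilde\lambda}$ have correlation $e^{-d(\lambda,\tilde\lambda)}$. Convexity of $\psi$ implies $d\ge0$ and
$$
d(\lambda_1,\lambda_3)\ge d(\lambda_1,\lambda_2)+d(\lambda_2,\lambda_3)\qquad(\lambda_1\le\lambda_2\le\lambda_3). \tag{11}
$$

*Step 1: the function $\psi$.* Let $B^*=\max_{t\le T}B_t$, attained at $t^*$. We claim that
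$$
\psi(\lambda)=\lambda B^*-2\log\lambda+O_p(1), \tag{12}
$$
with remainders that are uniformly tight over deterministic $\lambda\in[T^{-2/5},T^{-1/3}]$. By (10) and the coupling, it suffices to show that $\lambda^2\int_0^Te^{\lambda(B_t-B^*)}dt$ and its reciprocal are tight.

The difference $B^*-B_t$ is the larger of two independent variables distributed as $|B_t|$ and $|B_{T-t}|$. Bounding it below by their average gives
$$
Ee^{\lambda(B_t-B^*)}\le C\lambda^{-2}\{t(T-t)\}^{-1/2},
$$
which proves the upper bound.

For the lower bound, $T-t^*\ge\lambda^{-2}$ w.h.p. After Brownian rescaling, $B^*-B_{t^*+\cdot}$ is a standard meander independent of $t^*$ (Denisov, 1984). Its law is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof, 1984). By scale invariance of the latter, $\lambda\sup_{0\le t\le\lambda^{-2}}(B^*-B_{t^*+t})$ is uniformly tight. This proves (12).

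*Step 2: a grid of slopes.* Let $\lambda_j=2T^{-2/5}K^j\le T^{-1/3}$. By (12),
$$
d(\lambda_j,\lambda_{j+1})=\log\frac{(1+K)^2}{4K}+O_p(1),\qquad d(0,\lambda_0)=\frac\ell{10}+O_p(1).
$$
Fix $K$ so large that each interval has $d(\lambda_j,\lambda_{j+1})\ge1$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ this holds for at least half of the intervals, hence for at least $c\ell$ of them.

The unit vectors $\sqrt{\pi_\lambda}$ at the two ends of such an interval are at distance at least one. Cross the interval in successive steps with $d=\omega^{-2}$. Each step has Euclidean length at most $\sqrt2/\omega$, so there are at least $\omega/\sqrt2-1$ complete steps.

Keep $M=\lfloor c\omega\ell\rfloor$ right endpoints of complete steps, and let $Z_{(1)},\dots,Z_{(M)}$ be their scores in increasing order of slope. By (11),
$$
\operatorname{Corr}(Z_{(i)},Z_{(i+j)})\le e^{-j/\omega^2},\qquad|\operatorname{Cov}(Z_{(i)},\zeta)|\le e^{-d(0,\lambda_0)}.
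$$
The last quantity is at most $T^{-c}$ w.h.p. The same holds for all the weights $\pi_\lambda(t)$, by (10) and because $\max_t\pi_\lambda(t)$ increases with $\lambda\ge0$. Condition on a design with all these properties. Such designs have probability at least $1/2$ for large $T$.

*Step 3: second moments.* Note that $M\Psi(\omega)\asymp1$. Let
$$
\mathcal N=1\{|\zeta|\le1\}\sum_{i\le M}1\{Z_{(i)}>\omega\}.
$$
Normal approximation of $(Z_{(i)},\zeta)$ gives $E\mathcal N\ge c$.

For $j\le\omega^3$, approximate the sum of the two scores and use the fact that $\Psi(t)e^{t^2/2}$ decreases. This gives
$$
P\{Z_{(i)}>\omega,\ Z_{(i+j)}>\omega\}\le\Psi(\omega)e^{-c\min(j,\omega^2)}+T^{-c}.
$$
For $j>\omega^3$ the correlation is at most $e^{-\omega}=o(\omega^{-2})$. Bivariate normal approximation then bounds the same probability by $C\Psi(\omega)^2+T^{-c}$. Summing gives $E\mathcal N^2\le C$, so
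$$
P\{\mathcal N\ge1\}\ge(E\mathcal N)^2/E\mathcal N^2\ge c.
$$

On $\{\mathcal N\ge1\}$, Lemma 4 and (2) give $\mathrm{LR}\ge2\log\ell+x+1-o_p(1)$. This proves the first claim. Taking $x=0$ shows that HQ selects a nonempty set with probability bounded away from zero when $p_1\ge1$. When $p_1=0$, its consistency follows from Theorem 3(c). ∎
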